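# A Sharp Binomial Law for the Second Order Dini Derivative on Bounded Level Sets of LC¹ Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Trust region algorithms for LC¹ problems have been analysed under a lower bound on the second order Dini derivative. This paper determines how much of such a bound holds automatically. Suppose the derivative is at most $L\|d\|^2$ on a bounded level set in $\mathbb R^n$. Then it is at least $-\varepsilon\|d\|^2$ along some $j$-dimensional subspace on a fraction at least $\mathbb P\{\mathrm{Bin}(n,\varepsilon/(L+\varepsilon))\ge j\}$ of that set. This constant is sharp for all $n$ and $j$. For bounded functions with $L$-Lipschitz gradient and $\varepsilon<L$, it determines exactly the best worst-case probability of finding such a point with a given number of evaluations. If a fixed gradient tolerance is also imposed and $j>n/2+1$, a sampling trust region algorithm is optimal as $\varepsilon\to0$, up to a factor arbitrarily close to one.

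## 1. Introduction

We study the problem

$$(P)\qquad \min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

with $f\in LC^1$, that is, with a locally Lipschitz gradient. The second order Dini upper derivative of $f$ is

$$f''_D(x;d)=\limsup_{t\downarrow0}\frac{[\nabla f(x+td)-\nabla f(x)]^Td}{t}.$$

Sun et al. [13] used it in a trust region model, and Zhou and Xu [15] added a nonmonotone acceptance rule. Both papers assume that the level set $\mathcal L(x_0)=\{x: f(x)\le f(x_0)\}$ is bounded and that the steps satisfy

$$c_1\|d_k\|^2\le f''_D(x_k;d_k)\le c_2\|d_k\|^2.\tag{1.2}$$

The upper bound is automatic on a bounded set, but the lower bound is not. We ask how much of a lower bound is forced by the other hypotheses: on what part of the level set, and in how many directions?

Let $\iota_c(x)$ be the largest dimension of a subspace on which $f''_D(x;d)\ge c\|d\|^2$. Wherever $\nabla f$ is differentiable, hence almost everywhere, this is the number of eigenvalues of $\nabla^2f(x)$ that are at least $c$. Write $|\cdot|$ for volume. If $f''_D(x;d)\le L\|d\|^2$ on the bounded set $\mathcal L(x_0)$ and $L,\varepsilon>0$, we prove

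$$|\{x\in\mathcal L(x_0):\iota_{-\varepsilon}(x)\ge j\}|\ \ge\ q_{n,j}(p)\,|\mathcal L(x_0)|,\tag{1.3}$$

where

$$p=\frac{\varepsilon}{L+\varepsilon},\qquad q_{n,j}(p)=\sum_{m=j}^n\binom nm p^m(1-p)^{n-m}.$$

The bound is sharp. In the worst case, therefore, the $n$ curvatures behave like independent coins.

For $j=n$, (1.3) follows from the classical contact set argument of Alexandrov and Jensen (see [3]). On $j$-dimensional slices that argument gives the constant $p^j$, which is the best earlier bound we know for $1<j<n$. The difference is large. For $\varepsilon=L/2$ and $j=n/4$, the number $p^j$ is exponentially small in $n$, whereas $q_{n,j}(p)\to1$.

The closest inequalities are those of Šverák [14] and of Faraco and Zhong [5], who proved the quasiconvexity of a single truncated elementary symmetric function of the Hessian. We need an inequality for a whole tail of these functions, after a Legendre transform. Lin's convexity theorem [12] suggested these variables, although we do not use it. The regularity of our envelope comes from a translation argument that goes back to Bedford and Taylor [1].

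Recent second order complexity results for Lipschitz gradients [7, 8, 11] concern Goldstein stationarity, which aggregates curvature over a neighbourhood. We treat the curvature at the point itself, and show that $q_{n,j}(p)$ governs its cost for every $j$. Our lower bound hides structure at a very small scale, an idea used for nonsmooth first order problems in [10].

## 2. Algorithm and Basic Assumptions

One *call* at $x$ returns $f(x)$, $\nabla f(x)$ and the function $f''_D(x;\cdot)$. A *method* chooses each point as a measurable function of a random seed and the earlier answers. Given $\gamma>0$, $0<\varepsilon<L$ and $1\le j\le n$, the aim is to make a call at a point with

$$\|\nabla f(x)\|\le\gamma,\qquad \iota_{-\varepsilon}(x)\ge j.\tag{2.1}$$

Fix $0<\theta\le1/2$ and a subspace $V$ of dimension $\ell\ge j$. Put

$$\Delta=\frac{\gamma}{2L},\quad \eta=\frac{\theta\varepsilon\Delta^2}{8},\quad \Lambda=\sqrt{\frac{8L}{\theta\varepsilon}},\quad t=\frac1\eta\ln\frac{\Lambda^\ell}{\theta},\quad h=\sqrt{\frac{2\theta}{tL}}.$$

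Let $Z$ be an $h$-net of the trust region $\mathcal B=\{d\in V:\|d\|\le\Delta\}$, with $\#Z\le(1+2\Delta/h)^\ell$. The model at $x_k$ is

$$\Phi_k(d)=f(x_k+z)+\nabla f(x_k+z)^T(d-z),$$

where $z$ is the first point of $Z$ nearest to $d$. The sampling trust region algorithm is the following.

**Algorithm STR:**

*Step 0.* Choose $x_0$ and set $k:=0$.

*Step 1.* If $\|\nabla f(x_k)\|>\gamma/2$, set $x_{k+1}=x_k-\nabla f(x_k)/L$ and $k:=k+1$, and repeat Step 1.

*Step 2.* Build $\Phi_k$. If some $d_k\in\mathcal B$ has $\Phi_k(d_k)\le f(x_k)-3\eta/2$, set $x_{k+1}=x_k+d_k$ and $k:=k+1$, and go to Step 1.

*Step 3.* Draw $d\in\mathcal B$ with density proportional to $\exp(-t[\Phi_k(d)+\theta\varepsilon\|d\|^2/2])$. Stop if $x_k+d$ satisfies (2.1). Otherwise repeat Step 3.

The following assumptions are needed only in Section 4.

**A1.** $\nabla f$ is Lipschitz on $\mathbb R^n$ with constant $L$.

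**A2.** $\sup f-\inf f\le W$, where $W>0$ is given.

## 3. The Binomial Law

Let $\sigma_m(\mu)$ be the $m$-th elementary symmetric function of $\mu\in\mathbb R^n$, with $\sigma_0=1$ and $\sigma_m=0$ for $m>n$. Put

$$R_j(\mu)=\sum_{m\ge j}\sigma_m(\mu).$$

For a symmetric matrix $B$ these functions are evaluated at its eigenvalues. Thus

$$R_j(B)=\det(I+B)-\sum_{m<j}\sigma_m(B).\tag{3.1}$$

**Lemma 3.1** (see [2, 6]). *The set $\Gamma_j=\{B:\sigma_1(B)>0,\dots,\sigma_j(B)>0\}$ is an open convex cone of symmetric matrices, and it contains the positive definite ones.*

The next lemma is the algebraic reason for the binomial law.

**Lemma 3.2.** *Let $\mu\in[-1,\infty)^n$, and let $r$ be the first index with $\sigma_r(\mu)\le0$. Then $R_r(\mu)\le0$.*

*Proof.* We use induction on $n$. If no entry is negative, which includes the case $n=0$, then fewer than $r$ entries are nonzero and $R_r(\mu)=0$.

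Otherwise write $\mu=(\mu',-b)$ with $0<b\le1$, and put $e_m=\sigma_m(\mu')$. Then $\sigma_m(\mu)=e_m-be_{m-1}$. Hence $e_0,\dots,e_{r-1}>0$ and $e_r\le be_{r-1}$.

Let $s\ge r$ be the first index with $e_s\le0$. Newton's inequalities $e_{m-1}e_{m+1}\le e_m^2$ hold for all real vectors [9], so $e_m\le be_{m-1}$ for $r\le m<s$. Now

$$R_r(\mu)=\sum_{m=r}^{s-1}(e_m-be_{m-1})-be_{s-1}+(1-b)R_s(\mu').$$

Since $R_s(\mu')\le0$ by induction, every term is nonpositive. ∎

Define

$$K=\overline{\Gamma_j}\cap\{B\succeq-I\},\qquad K^\circ=\Gamma_j\cap\{B\succ-I\}.$$

By Lemma 3.1, $K^\circ$ is open, and $K$ is closed, convex and stable under adding positive semidefinite matrices.

**Lemma 3.3.** *We have $R_j\le0$ on $K\setminus K^\circ$. If $B\in K^\circ$, then $R_j(B)\le\det(I+B)$ and $B$ has at least $j$ positive eigenvalues.*

*Proof.* On $K$ we have $\sigma_0,\dots,\sigma_j\ge0$, so (3.1) gives $R_j(B)\le\det(I+B)$. In particular $R_j(B)\le0$ if $-1$ is an eigenvalue. If $B\in K\setminus\Gamma_j$, the index $r$ of Lemma 3.2 is at most $j$, and $R_j(B)\le R_r(B)\le0$.

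Finally, the identity $\sigma_m(\mu)=e_m-be_{m-1}$ shows that deleting a nonpositive entry keeps $\sigma_1,\dots,\sigma_j$ positive. After all such entries are deleted, at least $j$ entries must remain. ∎

**Lemma 3.4.** *Let $B_0\succ0$ and $u\in C^\infty(\mathbb R^n)$, and suppose $u-\frac12y^TB_0y$ is periodic with period box $D$. Then*

$$\int_{D\cap\{\nabla^2u\in K^\circ\}}\max\{R_j(\nabla^2u),0\}\,dy\ \ge\ R_j(B_0)\,|D|.\tag{3.2}$$

*Proof.* We use Alexandrov's theorem [4]. A convex function has a second order expansion almost everywhere. The matrix of this expansion is the density of its distributional Hessian, whose singular part is positive semidefinite.

Let $\mathcal S$ be the family of functions $v\le u$ such that $v-\frac12y^TB_0y$ is $D$-periodic, $v+\frac12\|y\|^2$ is convex, and $\nabla^2v\in K$ almost everywhere. It contains $\frac12y^TB_0y$ minus a large constant.

The family is closed under maxima. Indeed, if $v=\max\{v_1,v_2\}$, then $\nabla^2v\succeq\nabla^2v_i$ almost everywhere on $\{v=v_i\}$.

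It is also closed under locally uniform limits. The set $K$ is a countable intersection of half-spaces $\{\operatorname{tr}(XB)\ge a\}$ with $X\succeq0$. Hence the condition $\nabla^2v\in K$ almost everywhere is equivalent to the same linear inequalities for the distributional Hessian, and these pass to limits.

The function $\bar u=\sup\mathcal S$ is semiconvex, hence continuous. It is a locally uniform increasing limit of finite maxima of members of $\mathcal S$, so $\bar u\in\mathcal S$.

Let $C=\sup\|\nabla^2u\|$. As $K$ is convex, for every $z$ the function

$$\tfrac12[\bar u(y+z)+\bar u(y-z)]-\tfrac C2\|z\|^2$$

belongs to $\mathcal S$, and is therefore at most $\bar u(y)$. So $\bar u$ is semiconcave as well as semiconvex, and $\nabla\bar u$ is Lipschitz. The function $R_j$ is a sum of minors, and the mean of a Jacobian minor is unchanged by a periodic Lipschitz perturbation of a linear map. Thus

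$$\int_DR_j(\nabla^2\bar u)\,dy=R_j(B_0)|D|.\tag{3.3}$$

Suppose that at some $y_0$ we have $\bar u(y_0)<u(y_0)$ and $\nabla^2\bar u(y_0)\in K^\circ$. Let $\pi$ be the second order Taylor polynomial of $\bar u$ at $y_0$. Choose $\tau>0$ with $\nabla^2\bar u(y_0)-2\tau I\in K$, and put

$$\phi(y)=\pi(y)+\tau\left(\rho^2/2-\|y-y_0\|^2\right).$$

For small $\rho$, we have $\phi\le u$ on the ball $\|y-y_0\|\le\rho$ and $\phi<\bar u$ near its boundary. Replace $\bar u$ by $\max\{\bar u,\phi\}$ in this ball, and repeat the change periodically. This gives a member of $\mathcal S$ that exceeds $\bar u$ at $y_0$, a contradiction.

Hence almost every point with $\nabla^2\bar u\in K^\circ$ lies in $\{\bar u=u\}$, where $\nabla^2\bar u=\nabla^2u$ almost everywhere. At almost every other point $R_j(\nabla^2\bar u)\le0$ by Lemma 3.3. So (3.3) implies (3.2). ∎

Let $q_j(p_1,\dots,p_n)$ be the probability of at least $j$ successes in independent trials with success probabilities $p_i$. If all $p_i<1$, then

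$$q_j(p_1,\dots,p_n)=R_j\Big(\frac{p_1}{1-p_1},\dots,\frac{p_n}{1-p_n}\Big)\prod_i(1-p_i).\tag{3.4}$$

We prove (1.3) with the constant level replaced by a quadratic.

**Theorem 3.5.** *Let $Q$ be a polynomial of degree at most two whose Hessian has eigenvalues $a_1,\dots,a_n<L$. Let $f\in LC^1$, and let $\Omega$ be a bounded open set with $f<Q$ in $\Omega$ and $f=Q$ on $\partial\Omega$. Assume $f''_D(x;d)\le L\|d\|^2$ for all $x\in\Omega$ and all $d$. For $c<L$ put $p_i=\max\{0,(a_i-c)/(L-c)\}$. Then, for $1\le j\le n$,*

$$|\{x\in\Omega:\iota_c(x)\ge j\}|\ \ge\ q_j(p_1,\dots,p_n)\,|\Omega|.\tag{3.5}$$

*Proof.* Choose orthonormal coordinates that diagonalize $\nabla^2Q$. In Cases (a) and (b) we prove (3.5) for $f=Q+\psi$ with $\psi\in C_c^\infty(\Omega)$ and $\nabla^2f\preceq LI$, with no sign condition on $\psi$.

*Case (a): all $a_i>c$.* Fix $L'>L$, and put $p_i'=(a_i-c)/(L'-c)$ and $A_0=\operatorname{diag}(p_i')$. After subtracting an affine function,

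$$w=\frac{f-c\|x\|^2/2}{L'-c}$$

equals $\frac12x^TA_0x$ outside $\operatorname{supp}\psi$. The function $H=\frac12\|x\|^2-w$ is smooth and strongly convex. So $\nabla H$ is a diffeomorphism of $\mathbb R^n$, equal to $(I-A_0)x$ outside $\operatorname{supp}\psi$. It maps a large coordinate box $D_0\supset\Omega$ onto $D=(I-A_0)D_0$.

Let $H^*$ be the convex conjugate of $H$, and put $u=H^*-\frac12\|y\|^2$. Near $\partial D$ we have $u=\frac12y^TB_0y$ with $B_0=\operatorname{diag}(p_i'/(1-p_i'))$. Lemma 3.4 therefore applies after periodic extension of the difference. Moreover,

$$B(x):=\nabla^2u(\nabla H(x))=(I-\nabla^2w(x))^{-1}-I,\qquad \det\nabla^2H(x)=\frac1{\det(I+B(x))}.$$

Substituting $y=\nabla H(x)$ in (3.2) and using (3.4), we obtain

$$\int_{D_0}\mathbf 1_{\{B(x)\in K^\circ\}}\frac{\max\{R_j(B(x)),0\}}{\det(I+B(x))}\,dx\ \ge\ q_j(p_1',\dots,p_n')\,|D_0|.$$

Outside $\Omega$ the integrand equals $q_j(p_1',\dots,p_n')$. By Lemma 3.3 it is at most one everywhere, and it vanishes unless $B(x)$ has at least $j$ positive eigenvalues. In that event so does $\nabla^2w(x)$, and $\iota_c(x)\ge j$. Subtract the integral over $D_0\setminus\Omega$ and let $L'\downarrow L$ to get (3.5).

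*Case (b): some $a_i\le c$.* Let $E$ be spanned by the coordinate vectors with $a_i>c$. If $\dim E<j$, the right side of (3.5) is zero. Otherwise apply Case (a) on every translate of $E$ and use Fubini's theorem. This suffices because restriction to a slice cannot increase $\iota_c$.

*Case (c): general $f$.* Let $g_m=\min\{f+1/m,Q\}$ in $\Omega$ and $g_m=Q$ elsewhere. Then $g_m-Q$ has compact support in $\Omega$. The function $g_m-\frac L2\|x\|^2$ is locally concave, hence concave. Mollifying $g_m-Q$ at sufficiently small scales, tending to zero, gives functions $f_m=Q+\psi_m$ covered by Cases (a) and (b).

Each point of $\Omega$ has a neighbourhood on which $g_m=f+1/m$ for all large $m$. Hence $\nabla^2f_m\to\nabla^2f$ almost everywhere in $\Omega$. Let $E_m$ be the set on the left of (3.5) for $f_m$. Almost every point lying in infinitely many $E_m$ satisfies $\iota_c\ge j$ for $f$. Since $|\limsup E_m|\ge\limsup|E_m|$, (3.5) follows. ∎

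**Corollary 3.6.** *Let $f\in LC^1$ and $L,\varepsilon>0$. If $\mathcal L(x_0)$ is bounded and $f''_D(x;d)\le L\|d\|^2$ on it, then (1.3) holds.*

*Proof.* Take $Q\equiv f(x_0)$, $\Omega=\{f<f(x_0)\}$ and $c=-\varepsilon$. On the remaining set $\{f=f(x_0)\}$ we have $\nabla^2f=0$, and so $\iota_{-\varepsilon}=n$, almost everywhere. ∎

**Theorem 3.7.** *For all $Q,L,c$ and nonempty $\Omega$ as in Theorem 3.5, the constant in (3.5) is best possible, even among smooth $f$. The same is true of (1.3).*

*Proof.* Fix $\tau>0$. There are $\kappa>0$ and smooth 1-periodic functions $\varphi_i$ such that $a_i+\varphi_i''\le L-2\kappa$ everywhere, and $a_i+\varphi_i''\le c-2\kappa$ outside a fraction $p_i+\tau/n$ of the period. If $a_i<c$, take $\varphi_i=0$. Otherwise let $a_i+\varphi_i''$ be a smoothed step function with mean $a_i$ and with values slightly below $c$ and $L$.

Put $U(x)=\sum_i\varphi_i(x_i)$. The coordinates of a uniform point of the unit cube are independent, so

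$$|\{x\in[0,1]^n:\nabla^2(Q+U)(x)\text{ has at least }j\text{ eigenvalues}>c-2\kappa\}|\le q_j(p_1,\dots,p_n)+\tau.\tag{3.6}$$

Let $\chi_0$ be smooth, positive in $\Omega$ and zero elsewhere, with $\|\nabla^2\chi_0\|\le\kappa/2$. Let $\chi\in C_c^\infty(\Omega;[0,1])$ equal one on an open set filling all but a fraction $\tau$ of $\Omega$. Define

$$f(x)=Q(x)-\chi_0(x)+s^2\chi(x)U(x/s).$$

For small $s$ we have $f<Q$ in $\Omega$, and $\nabla^2f$ is within $\kappa$ of $\nabla^2Q+\chi(x)(\nabla^2U)(x/s)$. So $f$ satisfies the hypotheses of Theorem 3.5. By (3.6) and periodicity, for small $s$ the inequality $\iota_c\ge j$ holds on a fraction at most $q_j(p_1,\dots,p_n)+3\tau$ of $\Omega$.

For (1.3), take $Q=0$ and let $f(x_0)\uparrow0$. The level sets then increase to $\Omega$. ∎

In particular, the tolerance $\varepsilon$ cannot be dropped. For constant $Q$ and $c\ge0$, no positive fraction can be guaranteed.

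## 4. The Optimality of Algorithm STR

Throughout this section $0<\varepsilon<L$ and $p=\varepsilon/(L+\varepsilon)$. Keeping each success independently with probability $1-\theta$ shows that

$$q_{\ell,j}((1-\theta)p)\ge(1-\theta)^jq_{\ell,j}(p).\tag{4.1}$$

**Theorem 4.1.** *Assume A1–A2. Algorithm STR reaches Step 3 after at most $N_0=(1+W/\eta)(1+\#Z)$ calls. Each draw in Step 3 satisfies (2.1) with probability at least $(1-\theta)^{j+3}q_{\ell,j}(p)$.*

*Proof.* Since $t\eta\ge\ln8>2$, A1 gives

$$|\Phi_k(d)-f(x_k+d)|\le Lh^2/2=\theta/t\le\eta/4\qquad(d\in\mathcal B).\tag{4.2}$$

So each move in Step 2 lowers $f$ by at least $\eta$. Each move in Step 1 lowers it by at least $\gamma^2/(8L)\ge\eta$. This proves the first assertion.

In Step 3 every sampled point has gradient norm at most $\gamma/2+L\Delta=\gamma$. Put

$$F(d)=f(x_k+d)-f(x_k)+\theta\varepsilon\|d\|^2/2.$$

As Step 2 made no move, $F>-2\eta+4\eta=2\eta$ on the sphere $\|d\|=\Delta$. Hence, for $s\le2\eta$, Theorem 3.5 applies in $V$ to the set $\{d\in\mathcal B:F(d)<s\}$, with $a_i=-\theta\varepsilon$ and $c=-\varepsilon$.

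The Dini derivative along $V$ depends only on the restriction of $f$ to $x_k+V$. So the set $G$ of successful draws fills a fraction at least $q'=q_{\ell,j}((1-\theta)p)$ of each of these sets. Integrating against $te^{-ts}ds$ over $s\le2\eta$ gives

$$\int_Ge^{-tF}\ge q'\Big(\int_{\mathcal B}e^{-tF}-e^{-2t\eta}|\mathcal B|\Big).$$

The mean of $F$ over the ball $\|d\|\le\Delta/\Lambda$ is at most $L\Delta^2/\Lambda^2=\eta$. By convexity of the exponential,

$$\int_{\mathcal B}e^{-tF}\ge e^{-t\eta}\Lambda^{-\ell}|\mathcal B|=\theta^{-1}e^{-2t\eta}|\mathcal B|.$$

Thus $G$ has probability at least $(1-\theta)q'$ under the density proportional to $e^{-tF}$. By (4.2), the density in Step 3 is at least $e^{-2\theta}\ge(1-\theta)^2$ times this one. Now use (4.1). ∎

For the curvature condition alone, the optimal success probability can be found exactly.

**Theorem 4.2.** *For all $T\ge1$ and $1\le j\le n$,*

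$$\sup_{\text{methods}}\ \inf_{f\text{ satisfying A1–A2}}\mathbb P\{\iota_{-\varepsilon}\ge j\text{ at one of the first }T\text{ calls}\}=1-(1-q_{n,j}(p))^T.$$

*Proof.* Write $q=q_{n,j}(p)$.

*The value is approached.* For small $\theta,\beta>0$, put $F=f+\theta\varepsilon\|x\|^2/2$. The density proportional to $e^{-\beta F}$ is a mixture of uniform densities on the bounded sets $\{F<s\}$. By Theorem 3.5 and (4.1), it gives $\{\iota_{-\varepsilon}\ge j\}$ probability at least $(1-\theta)^jq$.

The Gaussian density proportional to $e^{-\beta\theta\varepsilon\|x\|^2/2}$ does not depend on $f$, and by A2 it is at least $e^{-\beta W}$ times the previous density. Draw $T$ independent points from it, and let $\theta,\beta\to0$.

*The value is not exceeded.* Fix a method, which we may assume never repeats a point, and a small $\tau>0$. Take $U$ and $\kappa$ from (3.6) with $Q=0$ and $c=-\varepsilon$. Since $\varepsilon<L$, we can also arrange $\|\nabla^2U\|\le L-2\kappa$.

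Let $\chi\in C_c^\infty((0,1)^n;[0,1])$ equal one on an open cube of volume $1-\tau/T$, which we call the core. Let $\omega$ and $\xi_z$, $z\in\mathbb Z^n$, be independent and uniform in $[0,1]^n$. Put

$$Y(x)=\nu^{-2}\sum_z\chi(x-z)U(\nu x+\xi_z),\qquad Y_s(x)=s^2Y(x/s+\omega).$$

Fix $\nu$ so large that $\|\nabla^2Y\|\le L-\kappa$ always holds.

Independently, let $g$ be $e^{-\|x\|^2}$ times a polynomial of degree $3T$ with independent centred Gaussian coefficients. Choose their variance so small that the event

$$\mathcal E=\{\sup\|\nabla^2g\|\le\kappa,\ \sup|g|\le W/4\}$$

has probability at least $1-\tau$. On $\mathcal E$, the smooth function $f=g+Y_s$ satisfies A1–A2 for all small $s$. A call to it amounts to reading $Jf=(f,\nabla f,\nabla^2f)$.

Consider an auxiliary experiment, defined for $s\ge0$, in which the $i$-th call, at the point $x^i$, is answered by $Jg(x^i)+v_i(s)$. Here

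$$v_i(s)=\big(s^2\nu^{-2}U(\zeta_i),\ s\nu^{-1}\nabla U(\zeta_i),\ \nabla^2U(\zeta_i)\big),$$

and the $\zeta_i$ are uniform in $[0,1]^n$, independent of each other and of $g$, $\omega$ and the seed.

By Hermite interpolation, for fixed distinct points $\mathbf x=(x^1,\dots,x^T)$ the vector $(Jg(x^i))_i$ has a nondegenerate Gaussian density $\rho_{\mathbf x}$. Condition on the seed and the $\zeta_i$. Each $x^i$ is determined by the earlier answers, so the conditional law of the next answer is the same as for points fixed in advance. The list $\mathbf y$ of answers therefore has density

$$\rho_{\mathbf x(\mathbf y)}(\mathbf y-\mathbf v(s)).$$

For each $\mathbf y$ this is continuous in $s$. By Scheffé's lemma, the joint law of the seed and the answers converges in total variation, as $s\to0$, to its law at $s=0$. The points are distinct at $s=0$. Hence the probability that two of them lie within $\sqrt n\,s$ of each other tends to zero with $s$.

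In the auxiliary experiment $\omega$ is independent of the points. So for small $s$, with probability at least $1-2\tau$, the points $x^i/s+\omega$ lie in the cores of distinct unit cells.

In the true experiment, reveal $\xi_z$ only when cell $z$ is first visited. The phase $\nu(x^i/s+\omega)+\xi_z$ modulo one is then uniform and independent of the past. A first visit that falls in the core is answered exactly as in the auxiliary experiment, with this phase as $\zeta_i$. The two experiments can thus be coupled to agree with probability at least $1-2\tau$.

When they agree and $\mathcal E$ holds, success requires some $\nabla^2U(\zeta_i)$ to have at least $j$ eigenvalues $\ge-\varepsilon-\kappa$. By (3.6), some realization of $f$ in $\mathcal E$ has success probability at most

$$\frac{1-(1-q-\tau)^T+2\tau}{1-\tau}.$$

Letting $\tau\to0$ completes the proof. ∎

For fixed $L/\varepsilon$ and $\delta>0$, this gives a threshold as $n\to\infty$. If $j\le(p-\delta)n$, one call meets the curvature condition with probability tending to one. If $j\ge(p+\delta)n$, any fixed success probability needs $\Omega(e^{2\delta^2n})$ calls. Both statements follow from Hoeffding's inequality.

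**Corollary 4.3.** *Fix $n,j,L,W$, $\alpha\in(0,1)$, $\gamma_0>0$ and $a\ge0$, and put $\gamma=\gamma_0\varepsilon^a$. Let $N(\varepsilon)$ be the least number of calls with which some method attains (2.1) with probability at least $1-\alpha$ for every $f$ satisfying A1–A2. As $\varepsilon\to0$, the following hold.*

*(i) If $j>2+4a$, then $N(\varepsilon)=\Theta(\varepsilon^{-j})$.*

*(ii) If $j>n/2+1+2a$, then*

$$N(\varepsilon)\sim\binom nj^{-1}\Big(\frac L\varepsilon\Big)^j\ln\frac1\alpha.$$

*Proof.* Theorem 4.2 gives $N(\varepsilon)\ge\ln\alpha/\ln(1-q_{n,j}(p))$, and $q_{n,j}(p)\sim\binom nj(\varepsilon/L)^j$. For fixed $\theta$, Theorem 4.1 gives

$$N(\varepsilon)\le N_0+1+\frac{\ln(1/\alpha)}{(1-\theta)^{j+3}q_{\ell,j}(p)},\qquad N_0=O\big(\varepsilon^{-1-2a-\ell/2}\ln^{\ell/2}(1/\varepsilon)\big).$$

Take $\ell=j$ in (i) and $\ell=n$ in (ii). In both cases $N_0=o(\varepsilon^{-j})$. In (ii), let $\theta\to0$ after $\varepsilon\to0$. ∎

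The restrictions on $j$ in Corollary 4.3 come from the cost of Steps 1 and 2. We do not know whether they can be removed.
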